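# The cost of computing expectiles of sums of piecewise analytic risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expectiles are easy to calculate when the survival and mean residual life functions are available. These functions are usually lost when risks are added, and one then turns to simulation. We study the work needed to compute, within $\varepsilon$, an expectile of fixed level $\tau\ne1/2$ of a linear combination of independent, identically distributed variables, with rational weights in $[-1,1]$. The common distribution is fixed, has a moment of order greater than 1, and is analytic, in a quantitative and computable sense, away from finitely many singular points. Up to a factor polynomial in the length of the input, a deterministic algorithm has cost polynomial in $\log(1/\varepsilon)$ if there is at most one singular point. If there are several, its cost is $\exp(O(\sqrt{\log(1/\varepsilon)}))$, $\exp(O(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}))$ or $\varepsilon^{-O(1)}$, according as the distribution has no atom, one atom or more. Under the Exponential Time Hypothesis, these three orders are optimal up to the constant in the exponent, for every such distribution whose singular points are atoms or power singularities. We also obtain a cost polynomial in $\log(1/\varepsilon)$ for compound Poisson sums of piecewise analytic claims, and for finite-variance stationary ARMA-GARCH processes with, for instance, Gaussian or Student innovations.

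**Keywords:** Computational complexity, Expectiles, Exponential Time Hypothesis, Fourier inversion, GARCH processes, Risk aggregation.

## 1 Introduction

The expectile of level $\tau\in(0,1)$ of an integrable random variable $Z$, introduced by Newey and Powell (1987), is the unique root $\xi_\tau(Z)$ of the equation

$$\mathbb E\,\psi_\tau(Z-x)=0,\qquad\text{where }\psi_\tau(y)=\tfrac12y+\left(\tau-\tfrac12\right)|y|.\tag{1}$$

Write $\underline\tau=\min(\tau,1-\tau)$. The left-hand side of (1) decreases in $x$, with slopes between $-1$ and $-\underline\tau$. Hence

$$|\xi_\tau(Z)-x|\le\frac{|\mathbb E\,\psi_\tau(Z-x)|}{\underline\tau}\quad\text{and}\quad|\xi_\tau(Z)-\xi_\tau(Z')|\le\frac{\mathbb E|Z-Z'|}{\underline\tau}.\tag{2}$$

Expectiles of level $\tau\ge1/2$ are both coherent and elicitable (Bellini et al., 2014; Ziegel, 2016). This makes them natural measures of the risk of a portfolio, so the variable $Z$ of interest is often a sum.

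Daouia et al. (2024) made a systematic study of expectile computation. They give an exact formula for discrete distributions, and a quadratically convergent Newton-Raphson algorithm for continuous distributions with tractable survival and mean residual life functions. Ha et al. (2025) prove convergence of this iteration without smoothness assumptions. For sums of independent variables, compound Poisson sums and stationary ARMA-GARCH processes, Daouia et al. (2024) use Monte-Carlo sampling with control variates. This reduces the variance, but an error $\varepsilon$ still takes of the order of $\varepsilon^{-2}$ draws. One is left to ask which aggregate risks are truly expensive, and how expensive they are.

Earlier work gives partial answers. Evaluating exactly the distribution function of a weighted sum is #P-hard for uniform variables (Dyer and Frieze, 1988) and for Bernoulli variables (Kleinberg et al., 2000). Baak et al. (2024) carry the first result over to quantile-based risk measures. Štefankovič et al. (2012), Li and Shi (2014) and Ando and Kijima (2016) give deterministic approximation schemes for such probabilities, at a cost polynomial in $1/\varepsilon$; they control the relative error, whereas we control the absolute error. Numerical convolution and Fourier inversion are widely used (Shevchenko, 2010; Ben Rached et al., 2024), and contour deformation is very efficient for suitable analytic characteristic functions (Boyarchenko and Levendorskiĭ, 2019). We know of no earlier result that identifies the order of the cost from the distribution of the summands.

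Our contribution is such a result for piecewise analytic distributions, as defined by condition $\mathcal A(\Sigma)$ below. We divide them into four types by counting singular points and atoms, and give one deterministic algorithm with a cost bound for each type. The bound is polynomial in the number of correct digits for the first type, and smaller than every power of $1/\varepsilon$ for the first three. For the last three types we prove matching lower bounds, up to the constant in the exponent, under the Exponential Time Hypothesis. These hold for each distribution whose singular points are atoms or power singularities, at each fixed rational level $\tau\ne1/2$, when weights of both signs are allowed. Thus Pareto and log-normal portfolios are easy, uniform portfolios are not, and finitely supported risks belong to the hardest type.

Section 2 states the classification and gives examples. Section 3 treats equally weighted sums, compound Poisson sums and ARMA-GARCH processes. Section 4 discusses the scope of the results. All proofs are in Appendix A.

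## 2 Expectile computation for weighted sums

Let $X_0,X_1,\ldots$ be independent with a fixed nondegenerate distribution $\mu$. Let $\Sigma$ be a nonempty finite set of rational numbers, called the singular points. We work under the following condition.

$\mathcal A(\Sigma)$ The distribution $\mu$ consists of masses $p_s\ge0$ at the points $s\in\Sigma$ and of an absolutely continuous part with density $f$. For some rational $\theta,\delta\in(0,1)$ and some $C>0$, the function $f$ extends holomorphically to

$$\Omega=\{z\in\mathbb C:|\operatorname{Im}z|<2\theta\operatorname{dist}(\operatorname{Re}z,\Sigma)\},$$

and satisfies there

$$|f(z)|\le C\min\{\operatorname{dist}(z,\Sigma)^{\delta-1},\operatorname{dist}(z,\Sigma)^{-2-\delta}\}.$$

The $p_s$, and $f(z)$ for $z\in\Omega$ with rational coordinates, can be computed within $2^{-\ell}$ in time polynomial in $\ell$ and in the binary length of $z$.

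The density may be unbounded, or vanish on some components of $\Omega$. If it is analytic on the whole line, as in the Gaussian case, we take $\Sigma=\{0\}$. The condition implies that $\mu$ has a finite moment of order $1+\delta/2$. We denote its mean by $m$.

The *expectile problem* for $\mu$ is the following. Given nonzero rational weights $a_1,\ldots,a_n\in[-1,1]$, a rational level $\tau$ and an integer $b\ge2$, return a rational number within $2^{-b}/\underline\tau$ of

$$\xi_\tau(S),\qquad\text{where }S=\sum_{j=1}^na_jX_j.$$

An error $\varepsilon$ corresponds to $b=\lceil\log_2(1/(\varepsilon\underline\tau))\rceil$. We write $L$ for the total binary length of the weights and of $\tau$. Cost is the number of bit operations, and polynomial time means polynomial in $L+b$. Table 1 defines the type of $\mu$ and an associated function $\Lambda$.

| Type | Singular points | Atoms | $\Lambda(b)$ | Examples |
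|---|---|---|---|---|
| I | one | at most one | $\log_2b$ | Student, Pareto, log-normal, Weibull |
| II | two or more | none | $\sqrt b$ | uniform, Beta, triangular |
| III | two or more | one | $\sqrt{b\log_2b}$ | capped exponential, capped Pareto |
| IV | two or more | two or more | $b$ | Bernoulli, reinsurance layers |

**Table 1:** The four types of piecewise analytic distributions.

### 2.1 Upper bounds: A Fourier algorithm

**Theorem 2.1.** *Assume that $\mu$ satisfies $\mathcal A(\Sigma)$. There is a constant $C=C(\mu)$ such that the expectile problem can be solved by a deterministic algorithm at cost at most*

$$CL^C\,2^{C\Lambda(b)}.$$

*Whatever the type of $\mu$, it can also be solved at cost at most $C(L+b)^C2^b$.*

For type I, the cost is polynomial in $L$, in $\log(1/\varepsilon)$ and in $\log(1/\underline\tau)$. Extreme levels and infinite variances are therefore no obstacle. At a fixed level, the second bound is $1/\varepsilon$ times a polynomial in $L$ and $\log(1/\varepsilon)$. So the dependence on $\varepsilon$ is better than that of Monte-Carlo sampling for all four types.

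The algorithm starts from the classical identity

$$\mathbb E|Z-x|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\mathbb E\,e^{\mathrm iu(Z-x)}}{u^2}\,\mathrm du.\tag{3}$$

The characteristic function of $\mu$ is a sum of waves $e^{\mathrm ius}g_s(u)$, one for each singular point, with slowly varying amplitudes $g_s$. A single wave can be integrated cheaply, however fast it oscillates. The difficulty is that a product of $n$ characteristic functions contains $|\Sigma|^n$ waves.

We cut each dyadic range of frequencies into $2^w$ cells, and on each cell we expand only the factors that still oscillate. In such a factor, the amplitude of a singular point that is not an atom is exponentially small in $w$. Only waves involving $O(b/w)$ such points then matter. There are $2^{O(b/w)}$ of them for type II and $b^{O(b/w)}$ for type III. Balancing these numbers against $2^w$ gives $\Lambda(b)$.

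### 2.2 Lower bounds: Optimality of the algorithm

A lower bound requires the points of $\Sigma$ to be true singularities. This is the purpose of the next condition.

$\mathcal B(\Sigma)$ For each $s\in\Sigma$ with $p_s=0$, there are a rational $\nu_s>0$, a polynomial $P_s$ and real numbers $c_s^\pm$ such that

$$f(s\pm z)=P_s(\pm z)+c_s^\pm z^{\nu_s-1}+O(|z|^{\nu_s-1+\delta})$$

as $z\to0$ with $|\operatorname{Im}z|<2\theta\operatorname{Re}z$. Moreover, the function equal to $c_s^+x^{\nu_s-1}$ for $x>0$ and to $c_s^-|x|^{\nu_s-1}$ for $x<0$ is not a polynomial. In particular it is not zero.

This covers jumps, kinks and power behavior of the density. The constants $\theta$ and $\delta$ may be decreased in both conditions.

The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) states that, for some $c>0$, no deterministic algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. Its randomized version says the same of algorithms that are correct with probability at least $2/3$.

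**Theorem 2.2.** *Assume that $\mu$ satisfies $\mathcal A(\Sigma)$ and $\mathcal B(\Sigma)$, with $|\Sigma|\ge2$, and fix a rational level $\tau\ne1/2$. Then the expectile problem at this level is NP-hard under polynomial-time Turing reductions. Under ETH, there is $c=c(\mu,\tau)>0$ such that no deterministic algorithm solves it at cost*

$$O(L^C\,2^{c\Lambda(b)}),$$

*whatever the constant $C$. Under randomized ETH, the same holds for randomized algorithms that succeed with probability at least $2/3$.*

The proof encodes a Boolean formula in the weights. The distribution of the sum then has a singularity of a prescribed order at a prescribed point if and only if the formula is satisfiable. An expectile of fixed level does not let us choose where to inspect the distribution, so we add a bounded number of summands that move the expectile onto this point. The singularity is then detected by finite differences of an implicitly defined function.

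The two theorems also settle the cost of the stop-loss premium $\varphi(x)=\mathbb E\max(S-x,0)$, which the Newton-Raphson algorithm needs as an input.

**Corollary 2.1.** *Under their respective assumptions on $\mu$, the conclusions of Theorems 2.1 and 2.2 hold for the computation of $\varphi(x)$ within $2^{-b}$, where the rational number $x$ replaces $\tau$ in the input. If $\mu$ has no atom and $\max_j|a_j|=1$, the first bound of Theorem 2.1 also holds for the computation of $\mathbb P(S>x)$ within $2^{-b}$.*

In the following examples, parameters are rational and such that the mean is finite.

**Example 2.1** (Unbounded distributions)**.** The Gaussian, Student, logistic, log-normal, chi-squared, Weibull, Fréchet, Fisher, Burr, Dagum and inverse Gamma distributions satisfy $\mathcal A(\{0\})$. The Pareto and Hall-Weiss distributions satisfy $\mathcal A(\{1\})$. This is read off their densities by taking $\theta$ and $\delta$ small. Hence every unbounded distribution in Table 2 of Daouia et al. (2024) is of type I.

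**Example 2.2** (Bounded distributions)**.** The other two entries of that table are of type II and satisfy $\mathcal B(\Sigma)$. The Beta$(\alpha,\beta)$ distribution has $\Sigma=\{0,1\}$, $\nu_0=\alpha$ and $\nu_1=\beta$. The triangular distribution has $\Sigma=\{0,1,2\}$ and $\nu_s=2$. In the uniform case, Corollary 2.1 gives the volume of the intersection of $[0,1]^n$ with a half-space, within an absolute error $\varepsilon$, at cost $L^{O(1)}\exp(O(\sqrt{\log(1/\varepsilon)}))$.

**Example 2.3** (Insurance contracts)**.** Let $Y$ be an exponential loss. The payment $\max(Y-1,0)$ under a deductible is of type I. The loss $Y$ conditioned on $Y\le1$ is of type II. The payment $\min(Y,1)$ under a policy limit is of type III. The layer $\min(\max(Y-1,0),1)$ is of type IV. The last three satisfy $\mathcal B(\Sigma)$. Under ETH, ordinary modifications of one loss distribution thus produce four different orders of cost.

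## 3 Expectile computation in structured models

### 3.1 Equal weights: Irwin-Hall and compound Poisson models

The hard instances of Theorem 2.2 have many distinct weights. With equal weights, every type is easy.

**Proposition 3.1.** *Assume that $\mu$ satisfies $\mathcal A(\Sigma)$. Then $\xi_\tau(X_1+\cdots+X_n)$ can be computed deterministically within $2^{-b}/\underline\tau$ in time polynomial in $n$, $b$ and the length of $\tau$. If $n$ is replaced by an independent Poisson variable with a fixed rational mean, the time is polynomial in $b$ and the length of $\tau$.*

This covers the Irwin-Hall and insurance premium models simulated in Examples 3.1 and 3.2 of Daouia et al. (2024).

### 3.2 Dependent summands: The stationary ARMA-GARCH distribution

Consider the stationary nonanticipative solution of

$$Y_t=\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad\varepsilon_t=\sqrt{h_t}\,X_t,\qquad h_t=\omega+\sum_{j=1}^q(\alpha_j\varepsilon_{t-j}^2+\beta_jh_{t-j}).$$

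The $X_t$, $t\in\mathbb Z$, are independent with distribution $\mu$. The series $\sum_ja_jz^j$ is a ratio of polynomials with rational coefficients and has no pole in the closed unit disc. The numbers $\omega>0$ and $\alpha_j,\beta_j\ge0$ are rational, with $\sum_j(\alpha_j+\beta_j)<1$. All these parameters are fixed.

Daouia et al. (2024) single out this model as costly, because each independent draw needs its own burn-in. Finite-horizon GARCH distributions have been calculated by numerical recursion (Park and Lee, 2019) and by series expansions (Abadir et al., 2023). The next result gives a cost guarantee for the stationary distribution.

**Theorem 3.1.** *Assume that $\mu$ has mean 0, variance 1 and no atom, and satisfies $\mathcal A(\{0\})$. Then $\xi_\tau(Y_0)$ can be computed deterministically within $2^{-b}/\underline\tau$ in time polynomial in $b$ and the length of $\tau$.*

Gaussian and standardized Student innovations are covered. The degree of the polynomial depends on the order $q$.

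## 4 Discussion

For a single distribution, the discrete case is the one in which expectiles are known exactly. For weighted sums, under the assumptions of Section 2, it is the most expensive case. The regime is determined by the singular points and atoms of the summands, and does not depend on the weight of their tails.

Our bounds are asymptotic. We have not optimized the polynomial factors or implemented the algorithms. The lower bounds concern the worst case over the weights, and use a bounded number of negative weights. When $\mu$ is symmetric, these can be replaced by their absolute values. Condition $\mathcal A(\Sigma)$ excludes distributions with infinitely many atoms. Condition $\mathcal B(\Sigma)$ excludes infinitely flat singularities, so for a capped log-normal loss we prove only the upper bound. It would be interesting to know which further regimes such singularities produce, and how a dependence structure between the summands changes the classification.

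## Appendix A Proofs of the theoretical results

The letter $C$ denotes constants that do not depend on the input and may change from line to line. We put $p=1+\delta/2$. For a compact interval $I$, let $I^*$ be the set of complex numbers at distance at most $2|I|$ from $I$. A *geometric mesh* of $[r,r']\subset(0,\infty)$ is a partition into $O(1+\log(r'/r))$ intervals $I$ with rational endpoints, such that $|I|/\min I$ is below a sufficiently small constant.

We start with a quadrature rule that goes back to Filon (1928).

**Lemma A.1.** *Let $I$ have rational endpoints, and let $\phi$ be holomorphic near $I^*$, with $|\phi|\le M$ on $I^*$. For every $J\ge1$ there are $J$ rational nodes in $I$ with the following property. If the values of $\phi$ at the nodes are known within $\eta$, the polynomial interpolating the known values is within $M2^{-J}+2J\eta$ of $\phi$ on $I$.*

*Consequently, for rational $\kappa$, the integral $\int_I\phi(u)e^{\mathrm i\kappa u}\,\mathrm du$ can be computed within $2^{-\ell}$ from values of $\phi$. The number of these values, their number of bits and the remaining work are polynomial in $\ell$, $\log(2+M)$ and the binary lengths of $I$ and $\kappa$.*

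*Proof.* Cauchy's estimate gives $|\phi^{(J)}|/J!\le M(2|I|)^{-J}$ on $I$. Exact interpolation at any $J$ nodes of $I$ therefore has error at most $M2^{-J}$. The Lebesgue constant of the Chebyshev nodes is at most $J$. By Markov's inequality for polynomials, it stays below $2J$ if the nodes are moved by at most $|I|/(4J^3)$, so they can be taken rational and of polynomial length. Finally, a polynomial times $e^{\mathrm i\kappa u}$ is integrated in closed form. □

The next lemma separates the contributions of the singular points. The contour argument is classical, see Erdélyi (1956) and Huybrechs and Vandewalle (2006). Let $\mathcal U=\{u:|\operatorname{Im}u|<\frac\theta2|\operatorname{Re}u|\}$, and set $\nu_s=0$ when $s$ is an atom.

**Lemma A.2.** *Under $\mathcal A(\Sigma)$, there are holomorphic functions $g_s$ on $\mathcal U$, with $g_s(-\bar u)=\overline{g_s(u)}$, such that*

$$\widehat\mu(u)=\sum_{s\in\Sigma}e^{\mathrm ius}g_s(u)$$

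*equals the characteristic function of $\mu$ for real $u\ne0$, and:*

*(i) $|g_s(u)-p_s|\le C\min(1,|u|^{-\delta})$ on $\mathcal U$.*

*(ii) $\widehat\mu(u)=1+\mathrm imu+O(|u|^p)$ for $u\in\mathcal U$ with $|u|\le1$.*

*(iii) The mean $m$, and $g_s(u)$ for rational $u\ne0$, can be computed within $2^{-\ell}$ in time polynomial in $\ell$ and the length of $u$.*

*(iv) If $\mathcal B(\Sigma)$ also holds, then $g_s(u)=\gamma_su^{-\nu_s}(1+O(|u|^{-\delta}))$ as $u\to\infty$ in $\mathcal U$ with $\operatorname{Re}u>0$, for some $\gamma_s\ne0$.*

*Proof.* Let $l_s^+$ and $l_s^-$ be half the distances from $s$ to its right and left neighbors in $\Sigma$, or $\infty$ if there is no such neighbor. For $u\in\mathcal U$ with $\operatorname{Re}u>0$, put

$$g_s(u)=p_s+\int_0^{l_s^+(1+\mathrm i\theta)}f(s+z)e^{\mathrm iuz}\,\mathrm dz-\int_0^{l_s^-(-1+\mathrm i\theta)}f(s+z)e^{\mathrm iuz}\,\mathrm dz,$$

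with straight paths of integration. Extend $g_s$ to $\mathcal U$ by the stated symmetry. For $z=r(\pm1+\mathrm i\theta)$ we have $|e^{\mathrm iuz}|\le e^{-r\theta\operatorname{Re}u/2}$. With the bound on $f$, this gives holomorphy and (i).

By Cauchy's theorem, the integral of $f$ against $1$, $x$ or $e^{\mathrm iux}$, $u>0$, is unchanged when the real line is replaced by the zigzag formed by these paths. This identifies $\widehat\mu$. It also shows that, for $\operatorname{Re}u>0$, $\widehat\mu(u)=\int e^{\mathrm iu\zeta}\widetilde\mu(\mathrm d\zeta)$, where $\widetilde\mu$ is a complex measure on the zigzag with mass 1, first moment $m$ and finite absolute moment of order $p$. If $|u|\le1$, then $\operatorname{Im}(u\zeta)\ge-C$, so $|e^{\mathrm iu\zeta}-1-\mathrm iu\zeta|\le C|u\zeta|^p$. This gives (ii).

For (iii), restrict the integrals to $2^{-C\ell}\le r\le2^{C\ell}$ and apply Lemma A.1, with $\kappa=0$, on a geometric mesh. On each $I^*$ the point $s+z$ stays in $\Omega$ and in the upper half-plane, so the integrand is bounded by $2^{C\ell}$. The mean is treated in the same way.

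For an atom, (iv) follows from (i), with $\gamma_s=p_s$. Otherwise, cut both paths at a small fixed $r_0$, which changes $g_s(u)$ by an exponentially small amount. The contribution of $P_s$ is exponentially small too, since it can be integrated along the horizontal segment joining the two endpoints. The remainder in $\mathcal B(\Sigma)$ contributes $O(|u|^{-\nu_s-\delta})$. Up to an exponentially small error, the power terms contribute $\gamma_su^{-\nu_s}$, where

$$\gamma_s=\Gamma(\nu_s)\left(c_s^+e^{\mathrm i\pi\nu_s/2}+c_s^-e^{-\mathrm i\pi\nu_s/2}\right).$$

This vanishes only if $c_s^+=c_s^-=0$, or if $\nu_s$ is an integer and $c_s^-=(-1)^{\nu_s-1}c_s^+$. These are the cases excluded by $\mathcal B(\Sigma)$. □

*Proof of Theorem 2.1.* It suffices to compute $\mathbb E|S-x|$ within $2^{-b}$ for rational $x$ at the stated cost, with the length of $x$ included in $L$. Indeed, $|\xi_\tau(S)|\le Cn/\underline\tau$ by (2), so we may solve (1) by bisection, evaluating its left-hand side within $2^{-b-1}$. If the computed value is at most $2^{-b-1}$ in modulus, then (2) allows us to stop. Otherwise its sign is correct. Polynomially many steps suffice.

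Put $B=b+4$. The part of (3) above $u_+=2^B$ is at most $2^{1-B}$. Since $1-\cos y\le2|y|^p$ and $\mathbb E|S-x|^p\le(Cn+|x|)^p$, the part below $u_-=2^{-C(L+b)}$ is at most $2^{-B}$. It remains to compute

$$\int_{u_-}^{u_+}e^{-\mathrm iux}\chi(u)u^{-2}\,\mathrm du,\qquad\text{where }\chi(u)=\prod_{j=1}^n\widehat\mu(a_ju),$$

within $2^{1-B}$.

Let $w_0$ be a large constant and $w\ge w_0$ an integer, with $w=O(b)$. Cut each interval $[2^k,2^{k+1}]\subset[u_-,u_+]$ into $2^w$ equal cells. There are $O((L+b)2^w)$ cells $I$, and $I^*\subset\mathcal U$ for each of them. Given $I$, let $F=\{j:|a_j||I|\ge1\}$ and write

$$\chi(u)=\sum_{\sigma\in\Sigma^F}\exp\Big(\mathrm iu\sum_{j\in F}a_j\sigma_j\Big)\phi_\sigma(u),\qquad\phi_\sigma(u)=\prod_{j\in F}g_{\sigma_j}(a_ju)\prod_{j\notin F}\widehat\mu(a_ju).\tag{A1}$$

For $j\notin F$ we have $|\operatorname{Im}(a_ju)|\le2$ on $I^*$. Lemma A.2(i) then gives $|\phi_\sigma|\le C^n$ on $I^*$. By Lemmas A.1 and A.2(iii), the contribution of one term on one cell can be computed to any polynomial number of bits in polynomial time.

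We shall discard terms of (A1) whose sum has modulus at most $2^{-B}$ on $I$, and only when $F$ is nonempty. For $j\in F$ and $u\in I$ we have $u\ge|a_j|u\ge2^w$. The total error from discarding is therefore at most $2^{-B}\int_1^\infty u^{-2}\,\mathrm du=2^{-B}$. Moreover, Lemma A.2(i) gives

$$\sum_{s\in\Sigma}|g_s(a_ju)-p_s|\le\zeta:=2^{-\delta w/2}\qquad(j\in F,\ u\in I).$$

The factors with $j\notin F$ have modulus at most 1 on $I$. Put $J=\lceil4B/(\delta w)\rceil$.

*Any type.* Take $w=\max(B,w_0)$. Then $|I|<1$, so $F$ is empty and there is one term per cell. The cost is at most $C(L+b)^C2^b$. This settles type IV, and allows us to assume below that $b$ is large.

*Type I.* Take $w=w_0$. There is one term per cell, so the cost is polynomial.

*Type II.* If $|F|\ge J$, then $|\chi|\le\zeta^J\le2^{-B}$ on $I$, and we discard all terms. Otherwise there are at most $|\Sigma|^J$ terms. The choice $w=\lceil\sqrt b\rceil$ gives $2^w|\Sigma|^J=2^{O(\sqrt b)}$.

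*Type III.* Let $p_*<1$ be the mass of the atom, and take $w=\lceil\sqrt{b\log_2b}\rceil$. For large $b$ we have $p_*+\zeta\le(1+p_*)/2$. Thus all terms can be discarded if $|F|>CB$. Suppose that $|F|\le CB$. The terms in which at least $J$ coordinates of $\sigma$ differ from the atom have total modulus at most

$$\binom{|F|}J\zeta^J\le(CB\zeta)^J\le2^{-\delta wJ/4}\le2^{-B},$$

and we discard them. At most $(1+CB|\Sigma|)^J$ terms remain, and they can be listed directly. Since $w+J\log B=O(\sqrt{b\log b})$, the result follows. □

The following lemma is what allows the lower bound to hold at a fixed level.

**Lemma A.3.** *Let $\tau\ne1/2$, $d>0$ and $s\ne m$. Let $K\subset(0,1]$ be a compact interval with nonempty interior. There are an integer $l$, a number $t_0\in d\mathbb Z$ with $|t_0|\le ld$, and $\eta_0,\lambda_0>0$ with the following property. Put $W=\sum_{j=1}^{2l}(-1)^jX_j$. If $V$ is independent of $X_0$ and $\mathbb E|V-(W-t_0)|\le\eta_0$, then the function*

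$$D_V(c)=\mathbb E\,\psi_\tau(V+c(X_0-s))$$

*is monotone on $K$, with slopes of modulus at least $\lambda_0$, and vanishes at an interior point of $K$.*

*Proof.* Write $W_l$ for $W$, and let $e_l=\xi_\tau(W_l)$ and $Q_l(r)=\sup_x\mathbb P(|W_l-x|\le r)$. The concentration function of a sum of $l$ independent copies of a nondegenerate variable tends to 0 (Petrov, 1995, Chapter 2). Thus $Q_l(r)\to0$ for each $r$. Since $W_l$ is centered, (1) gives

$$|e_l|=|2\tau-1|\,\mathbb E|W_l-e_l|\ge|2\tau-1|\,r(1-Q_l(r))$$

for every $r$. Hence $|e_l|\to\infty$.

Put $\psi_\tau'(y)=|\tau-\mathbb 1_{\{y\le0\}}|$. Then $|\psi_\tau(x+y)-\psi_\tau(x)-\psi_\tau'(x)y|\le|y|\mathbb 1_{\{|x|\le|y|\}}$. If $Y$ has a fixed centered distribution and is independent of $W_l$, it follows from (2) and dominated convergence that

$$|\xi_\tau(W_l+Y)-e_l|\le\underline\tau^{-1}\,\mathbb E[|Y|Q_l(|Y|)]\to0.\tag{A2}$$

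In particular $e_{l+1}-e_l\to0$, and so $e_l=o(l)$.

Let $c_*$ be the midpoint of $K$. The sequence $(e_l)$ is unbounded and its increments tend to 0. So along a subsequence there are $t_l\in d\mathbb Z$ with $e_l+c_*(m-s)-t_l\to0$, and $|t_l|\le ld$ eventually. By (A2) with $Y=c(X_0-m)$,

$$\xi_\tau(W_l-t_l+c(X_0-s))\to(c-c_*)(m-s).$$

As $\mathbb E\,\psi_\tau(Z)$ has the sign of $\xi_\tau(Z)$, the function $D_{W_l-t_l}$ has strictly opposite signs at the endpoints of $K$ for large $l$ in the subsequence. For such an $l$ and $t_0=t_l$, the same holds for $D_V$ if $\eta_0$ is small.

Finally, $D_V$ is the integral of

$$(m-s)\,\mathbb E\,\psi_\tau'(V+c(X_0-s))+\mathbb E\big[\{\psi_\tau'(V+c(X_0-s))-\psi_\tau'(V)\}(X_0-m)\big].$$

The first term has the sign of $m-s$ and modulus at least $\underline\tau|m-s|$. Since $\mathbb P(|V|\le r)\le Q_l(r+1)+\eta_0$, the second has modulus at most

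$$\mathbb E\big[|X_0-m|\{Q_l(|X_0-s|+1)+\eta_0\}\big].$$

This is below $\lambda_0=\underline\tau|m-s|/2$ if $l$ is chosen large and then $\eta_0$ small. □

*Proof of Theorem 2.2.* We reduce from 1-in-3-SAT. An instance has $v$ variables and at most $v$ clauses of three literals. It is satisfiable if some assignment makes exactly one literal true in each clause. The problem is NP-complete, by a reduction from 3-SAT of linear size (Schaefer, 1978). With the sparsification lemma of Impagliazzo et al. (2001), ETH therefore excludes a running time $O(2^{c_1v})$ for some $c_1>0$, and likewise in the randomized case. We assume that $v$ is large. Constants may depend on $\mu$ and $\tau$.

*Step 1: Normalization.* Select two singular points and an integer $N$ as follows.

- For type II, take the two smallest points of $\Sigma$, in increasing order, and $N=2$.
- For type III, take the atom and a point minimizing $\nu_s$ among the others, and $N=2^{\lceil(\log_2v)/2\rceil}$.
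- For type IV, take the two smallest atoms, in increasing order, and $N=2$.

A rational affine change of the $X_j$ preserves our conditions. It only rescales the weights and shifts the expectile by a known amount. By positive homogeneity, any bounded weights may be used at the price of $O(1)$ additional bits. We may thus assume that $\Sigma\subset\mathbb Z$ and that the selected points are $0$ and $d>0$, a reflection being needed only for type III. Decrease $\delta$ so that it is at most $1/2$ and at most every positive $\nu_s$.

From now on, $s$ denotes a fixed element of $\{0,d\}$ different from $m$. Let $\Delta$ be the diameter of $\Sigma$, and apply Lemma A.3 with $K=[1/(4\Delta),1/(2\Delta)]$. Choose $\sigma^\circ\in\{0,d\}^{2l}$ such that $\sum_j(-1)^j\sigma_j^\circ=t_0$.

*Step 2: The weights.* We group the variables as in Pătraşcu and Williams (2010). Split them into $k=\lceil v/\log_2N\rceil$ blocks of size $\log_2N$, adding dummy variables if needed. Note that $N^k=2^{O(v)}$. For the $j$th assignment to block $r$, let $z_{r,j}<4^v$ be the integer whose base-4 digits count the literals it makes true in each clause. Let $z$ have a digit 1 for each clause. No carries occur when one assignment is chosen per block. So the formula is satisfiable if and only if $\sum_rz_{r,j(r)}=z$ for some choice of the $j(r)$.

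We use $n=2l+kN$ summands, indexed by $1,\ldots,2l$ and by the pairs $(r,j)$. For $\sigma\in\Sigma^n$, consider the system

$$\sigma_j=\sigma_j^\circ\quad(j\le2l),\qquad\sum_{j=1}^N\sigma_{r,j}=d\quad(r\le k),\qquad\sum_{r,j}z_{r,j}\sigma_{r,j}=dz.$$

Let $\mathcal R$ be its set of solutions. Call $\sigma\in\mathcal R$ *proper* if each block has one entry equal to $d$ and all other entries equal to 0. A proper solution exists if and only if the formula is satisfiable.

Let $\mathcal E_0,\ldots,\mathcal E_{2l+k}$ be the left-hand sides minus the right-hand sides of these equations, in the order displayed. Put $Q=4N\Delta$ and $\mathcal E=\sum_jQ^j\mathcal E_j$. On $\Sigma^n$, all the $\mathcal E_j$ are integers, and all but the last are smaller than $Q$ in modulus. Hence $\mathcal E(\sigma)=0$ if and only if $\sigma\in\mathcal R$. The coefficients and the constant term of $\mathcal E$ are $2^{O(v)}$ in modulus, and the coefficients are nonnegative.

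Let $\rho=2^{-C_1v}$ for a large integer $C_1$. Define the weight vector $a$ and a number $t$ by the identity of affine forms

$$a\cdot\sigma-t=\Big(\sum_{j\le2l}(-1)^j\sigma_j-t_0\Big)+\rho\Big(\sum_{r,j}\sigma_{r,j}-kd\Big)+\rho^2\mathcal E(\sigma).$$

Then $a_j=(-1)^j+O(\rho)$ for $j\le2l$, and $a_{r,j}\in[\rho,2\rho]$. For $\sigma\in\Sigma^n$, the number $a\cdot\sigma-t$ lies in $\rho^2\mathbb Z$ and is within $O(n\rho)$ of an integer. It vanishes exactly when all three terms vanish, that is, when $\sigma\in\mathcal R$.

For $s'\in\Sigma$, put $\kappa_{\sigma,s'}(c)=a\cdot\sigma-t+c(s'-s)$. If $c\in K$ and $s'\ne s$, then $1/(4\Delta)\le|c(s'-s)|\le1/2$. Consequently,

$$\kappa_{\sigma,s'}\equiv0\ \text{ if }\sigma\in\mathcal R\text{ and }s'=s,\qquad|\kappa_{\sigma,s'}|\ge\rho^2\text{ on }K\ \text{ otherwise.}\tag{A3}$$

Let $S$ be the sum with weights $a$, and define

$$D(c,y)=\mathbb E\,\psi_\tau(S-t-y+c(X_0-s)).$$

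We have $\mathbb E|S-t-(W-t_0)|=O(n\rho)\le\eta_0/2$. By Lemma A.3, $D(\cdot,y)$ has a unique zero $c(y)$ in $K$ for $|y|\le\eta_0/2$. Writing $c_0=c(0)$, we have $|c(y)-c_0|\le|y|/\lambda_0$.

The number $\xi_\tau(S+cX_0)-(t+y+cs)$ has the sign of $D(c,y)$, and its modulus is at least $|D(c,y)|\ge\lambda_0|c-c(y)|$. So, for rational $y$, bisection gives $c(y)$ to $b-O(1)$ bits with $O(b)$ calls to an algorithm for the expectile problem. We show that a few values of $c(y)$ decide satisfiability.

*Step 3: The amplitude of the terms with $\kappa_{\sigma,s'}\equiv0$.* In this step and the next, products over $j$ run over all $n$ summands. Put

$$T(c,u)=g_s(cu)\sum_{\sigma\in\mathcal R}\prod_jg_{\sigma_j}(a_ju),$$

$$A=\nu_s+\sum_{j\le2l}\nu_{\sigma_j^\circ}+k\{(N-1)\nu_0+\nu_d\},\qquad\Pi=(|\gamma_0|\rho^{-\nu_0})^{k(N-1)}(|\gamma_d|\rho^{-\nu_d})^k.$$

Then

$$A=\Theta(v)\text{ for type II},\qquad A=\Theta(v/\log v)\text{ for type III},\qquad A=0\text{ for type IV}.\tag{A4}$$

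Let $U=2^{C_2v}$, with $C_2$ so large that $n(\rho U)^{-\delta}\le1$ and $U\ge\rho^{-3}$. Since either $N=2$, or $N\le2\sqrt v$ and $\gamma_0=p_0\le1$, we have

$$2^{-Cv(A+1)}\le\Pi\le2^{Cv}U^A.\tag{A5}$$

We claim that, for real $u\ge U$,

$$T(c_0,u)=\Pi u^{-A}\{\gamma+O(2^{Cv}u^{-\delta})\},\tag{A6}$$

where $\gamma=0$ if the formula is unsatisfiable, and $2^{-Cv}\le|\gamma|\le2^{Cv}$ otherwise.

Write $\zeta=(\rho u)^{-\delta}\le1/n$. By Lemma A.2(iv), the term of a proper $\sigma$ equals $\Pi u^{-A}\gamma(\sigma)(1+O(n\zeta))$, with $\gamma(\sigma)$ independent of $u$. We have $2^{-Cv}\le|\gamma(\sigma)|\le C$, because $a_{r,j}\in[\rho,2\rho]$. All proper solutions share their first $2l$ coordinates, and have the same numbers of entries $0$ and $d$ among the other coordinates, whose weights are positive. Hence all the $\gamma(\sigma)$ have the same argument. There are at most $N^k$ of them, so their sum $\gamma$ has the stated properties.

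It remains to bound the terms that are not proper. Let

$$P=(|\gamma_0|(\rho u)^{-\nu_0})^{N-1}|\gamma_d|(\rho u)^{-\nu_d}.$$

Within one block, the products of amplitudes for the $N$ patterns with a single entry $d$ and zeros elsewhere have total modulus $O(NP)$. The other patterns with sum $d$ have total modulus $O(N^2\zeta P)$, for the following reasons.

- For type II there are none, since $0$ and $d$ are the two smallest points of $\Sigma$.
- For type IV each of them contains a point that is not an atom. Its amplitude is $O(\zeta)$, while $P$ is a positive constant.
- For type III each of them has at least two nonzero entries. As $\nu_d$ is minimal, their total is at most $CN^2(\rho u)^{-2\nu_d}(p_0+C\zeta)^{N-2}=O(N^2\zeta P)$.

A solution that is not proper has one of these other patterns in some block. Since $N\zeta\le1$, such solutions contribute at most $k(CN)^{k+1}\zeta\,\Pi u^{-A}$ to $|T(c_0,u)|$. This proves (A6).

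By (A6) and Lemma A.2(iv), we also have $|T(c,u)|\le2^{Cv}\Pi u^{-A}$ for $u\ge U$ and $c$ in a fixed complex neighborhood of $K$.

*Step 4: Separating the singular part of $D$.* Define

$$G(c,y)=-\frac{2\tau-1}\pi\operatorname{Re}\int_U^\infty\Big(e^{-\mathrm iuy}-\sum_{0\le j\le A+1/2}\frac{(-\mathrm iuy)^j}{j!}\Big)T(c,u)\frac{\mathrm du}{u^2}.$$

For real $y$, the expression in parentheses has modulus at most $2|uy|^{A+1/2}$. With Cauchy's estimate in $c$, this gives

$$|G(c,y)|+|\partial_cG(c,y)|\le2^{Cv}\Pi|y|^{A+1/2}\qquad(c\in K).\tag{A7}$$

We claim that $R=D-G$ extends holomorphically to the polydisc $|c-c_0|<1/U$, $|y|<1/U$, and is bounded there by $2^{Cv}$. It suffices to write $R$ as the real part of a function $\Phi$ with these properties, since $\{\Phi(c,y)+\overline{\Phi(\bar c,\bar y)}\}/2$ is then the extension.

The variable $S-t-y+c(X_0-s)$ has a mean $M(c,y)$ that is affine in $(c,y)$. Its characteristic function is

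$$\chi_{c,y}(u)=\mathbb E(e^{\mathrm iuS})\,e^{-\mathrm iu(t+y+cs)}\widehat\mu(cu)=\sum_{\sigma,s'}e^{\mathrm iu(\kappa_{\sigma,s'}(c)-y)}g_{s'}(cu)\prod_jg_{\sigma_j}(a_ju).$$

By (1) and (3), for real $(c,y)$,

$$D(c,y)=\frac{M(c,y)}2+\frac{2\tau-1}\pi\operatorname{Re}\int_0^\infty\big\{1+\mathrm iuM(c,y)\mathbb 1_{\{u\le1\}}-\chi_{c,y}(u)\big\}\frac{\mathrm du}{u^2}.$$

Consider first $u\le U$, and use the first expression of $\chi_{c,y}$. Both $\sum_j|a_j|$ and $t$ are $O(1)$. By Lemma A.2(i) and (ii), uniformly on the polydisc, the expression in braces is $O(u^p)$ for $u\le1$ and $O(1)$ for $1\le u\le U$. This part of the integral is holomorphic and bounded.

For $u\ge U$, use the second expression. In a term with $\kappa_{\sigma,s'}\not\equiv0$, move the path of integration to the ray $u=U+r(1\pm\mathrm i\theta/4)$, $r\ge0$, where the sign is that of $\kappa_{\sigma,s'}(c_0)$. On the polydisc, $\kappa_{\sigma,s'}(c)-y$ is within $O(1/U)=O(\rho^3)$ of $\kappa_{\sigma,s'}(c_0)$. By (A3), the move is justified for real $(c,y)$, and the exponential is $O(1)$ on the ray for all $(c,y)$ in the polydisc. On either ray, the moduli of all the amplitudes sum to at most

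$$C\prod_j\sum_{s'\in\Sigma}|g_{s'}(a_ju)|\le C(1+C(\rho U)^{-\delta})^n=O(1).$$

These terms therefore also contribute a bounded holomorphic function.

The remaining terms add up to $e^{-\mathrm iuy}T(c,u)$. After subtracting $G$, what is left of them is a constant multiple of the real part of

$$\sum_{0\le j\le A+1/2}\frac{(-\mathrm iy)^j}{j!}\int_U^\infty u^{j-2}T(c,u)\,\mathrm du.$$

This is holomorphic on the polydisc and bounded by $2^{Cv}\Pi U^{-A}$. The claim follows from (A5).

*Step 5: Expansion of $c(y)$.* Since $G(c,0)=0$, we have $R(c_0,0)=0$, and $\lambda=\partial_cR(c_0,0)$ satisfies $\lambda_0\le|\lambda|\le C$. By Cauchy's estimates, the first and second derivatives of $R$ are at most $2^{Cv}$ on the polydisc of half the radius.

Take $y_0=2^{-C_3v}$ with $C_3$ large. For $|y|\le y_0$, the map $c\mapsto c-R(c,y)/\lambda$ is then a contraction of a disc of radius $2^{-O(v)}$ around $c_0$. Its fixed point $\widetilde c(y)$ is holomorphic in $y$, real for real $y$, and satisfies

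$$R(\widetilde c(y),y)=0,\qquad|\widetilde c(y)-c_0|\le\min(1,2^{Cv}|y|).$$

For real $y$, subtract this equation from $R(c(y),y)+G(c(y),y)=0$. The mean value theorem gives

$$(c(y)-\widetilde c(y))\{\lambda+O(2^{Cv}|y|)\}=-G(c(y),y).$$

Using (A7) and $|c(y)-c_0|\le|y|/\lambda_0$, and increasing $C_3$ if necessary, we obtain

$$c(y)=\widetilde c(y)-\frac{G(c_0,y)}\lambda+O(2^{Cv}\Pi|y|^{A+3/2})\qquad(|y|\le y_0).\tag{A8}$$

*Step 6: Detecting the singularity.* Let $h=2^{-C_4v}$. The integer $C_4$ is large and is chosen last: no constant $C$ in the estimates below depends on it. For $J\in\{\lceil4A+5\rceil,\lceil4A+6\rceil\}$, put

$$\nabla_J\phi=\sum_{j=0}^J(-1)^j\binom Jj\phi((J-2j)h).$$

This functional annihilates polynomials of degree less than $J$, and maps $y\mapsto e^{-\mathrm iuy}$ to $(-2\mathrm i\sin uh)^J$. The moduli of its coefficients sum to $2^J=2^{O(v)}$. By Cauchy's estimate and (A5), for large $C_4$,

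$$|\nabla_J\widetilde c\,|\le(2h)^JJ!\,(2/y_0)^J\le h^{J/2}\le\Pi h^{A+3/2}.$$

Next,

$$\nabla_JG(c_0,\cdot)=-\frac{2\tau-1}\pi\operatorname{Re}\int_U^\infty(-2\mathrm i\sin uh)^J\,T(c_0,u)\frac{\mathrm du}{u^2}.$$

Insert (A6) and substitute $x=uh$. The error term of (A6) contributes $O(2^{Cv}\Pi h^{A+1+\delta})$. Extending the main integral to $0<x<Uh$ costs $O(2^{Cv}\Pi h^{A+1}Uh)$. With (A8), this yields

$$\frac{\nabla_Jc}{\Pi h^{A+1}}=\frac{2\tau-1}{\pi\lambda}\,2^JI_J\operatorname{Re}\{(-\mathrm i)^J\gamma\}+O(2^{Cv}h^\delta),\qquad I_J=\int_0^\infty\frac{\sin^Jx}{x^{A+2}}\,\mathrm dx.$$

We have

$$I_J\ge\frac34\int_0^\pi\frac{\sin^Jx}{x^{A+2}}\,\mathrm dx\ge2^{-Cv}.$$

This is clear for even $J$. For odd $J$ it follows by pairing $x$ with $x+\pi$ in each period.

For one of the two consecutive values of $J$, we have $|\operatorname{Re}\{(-\mathrm i)^J\gamma\}|\ge|\gamma|/\sqrt2$. So, if $C_4$ is large, the quantity

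$$\frac{\max_J|\nabla_Jc|}{\Pi h^{A+1}}$$

is at least $2^{-Cv}$ for a satisfiable formula, and at most $h^{\delta/2}$ otherwise.

The denominator can be computed in polynomial time up to a factor $2^{Cv}$. Indeed, the $\nu_s$ are rational, $\gamma_0=p_0$ is computable for type III, and fixed approximations suffice for the other constants. For large $C_4$ the gap between the two cases exceeds this uncertainty. By (A5), satisfiability is thus decided by $O(v)$ values of $c(y)$, each computed to $O(v(A+1))$ bits.

By (A4), the expectile problem is called with $b=O(v^2)$ for type II, $b=O(v^2/\log v)$ for type III and $b=O(v)$ for type IV. In each case $\Lambda(b)=O(v)$. The number of calls, their lengths and the remaining work are polynomial in $v$. This proves NP-hardness. An algorithm of cost $O(L^C2^{c\Lambda(b)})$ would decide 1-in-3-SAT in time $v^{O(1)}2^{O(cv)}$, contradicting ETH for small $c$. For a randomized algorithm, replace each call by the median of $O(v)$ independent runs. □

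*Proof of Corollary 2.1.* We have $2\varphi(x)=\mathbb E|S-x|+\mathbb ES-x$. The proof of Theorem 2.1 computes this quantity at the stated costs. It also reduces the expectile problem to polynomially many evaluations of $\varphi$ with $b+O(1)$ bits, so the lower bounds carry over.

If $\mu$ has no atom and some $|a_j|$ equals 1, conditioning on the other summands gives $\mathbb P(x<S\le x+h)\le Ch^\delta$. The quotient $\{\varphi(x)-\varphi(x+h)\}/h$ lies between $\mathbb P(S>x+h)$ and $\mathbb P(S>x)$. It suffices to take $h=2^{-Cb}$ and to evaluate $\varphi$ to $O(b)$ bits. □

*Proof of Proposition 3.1.* Follow the proof of Theorem 2.1 with $w=w_0$. The term of (A1) indexed by $\sigma$ now depends only on how often each point of $\Sigma$ occurs in $\sigma$. There are at most $(n+1)^{|\Sigma|}$ distinct terms, with multinomial multiplicities. Hence $\mathbb E|X_1+\cdots+X_n-x|$ is computable in polynomial time.

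For a Poisson number of summands, average these values against the Poisson probabilities. The $n$th value is at most $Cn+|x|$, so the series can be cut after $O(b+\log(2+|x|))$ terms. Bisection gives the expectile in both cases. □

*Proof of Theorem 3.1.* *Step 1: Reduction to a finite horizon.* For $y=(y_1,\ldots,y_q)$, with $y_{q+1}=0$, define

$$\Phi_w(y,e)=(w+\alpha_je^2+\beta_jy_1+y_{j+1})_{1\le j\le q}.$$

Let $H_t$ be the vector whose $j$th coordinate is

$$\sum_{k=j}^q\left(\omega/q+\alpha_k\varepsilon_{t-1-k+j}^2+\beta_kh_{t-1-k+j}\right).$$

Its first coordinate is $h_t$, and $H_{t+1}=\Phi_{\omega/q}(H_t,\varepsilon_t)$.

Run this recursion with the same innovations from $\widetilde H_1=(\omega/q,\ldots,\omega/q)$, and mark the resulting variables with a tilde. Then $\widetilde H_t\le H_t$ coordinatewise. At each step, $\mathbb E(H_t-\widetilde H_t)$ is multiplied by the companion matrix with first column $(\alpha_j+\beta_j)_j$, whose spectral radius is less than 1. Also,

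$$\mathbb E|\varepsilon_t-\widetilde\varepsilon_t|\le\{\mathbb E(h_t-\widetilde h_t)\}^{1/2}.$$

The $a_j$ decay geometrically. Therefore $\widetilde Y=\sum_{t=1}^na_{n-t}\widetilde\varepsilon_t$ satisfies $\mathbb E|Y_n-\widetilde Y|\le2^{-b-1}$ for some $n=O(b)$.

By (2), it suffices to compute $\xi_\tau(\widetilde Y)$. This variable is centered and has bounded variance. As in the proof of Theorem 2.1, we are left with integrating $e^{-\mathrm iux}\chi(u)u^{-2}$ over $[u_-,u_+]$, where $\chi$ is now the characteristic function of $\widetilde Y$.

*Step 2: Analyticity.* Define $V_{n+1}=1$ and, for $t=n,\ldots,1$,

$$V_t(y,w)=\int_{\mathbb R}\exp(\mathrm ia_{n-t}e)\,V_{t+1}(\Phi_w(y,e),w)\,y_1^{-1/2}f(ey_1^{-1/2})\,\mathrm de.\tag{A9}$$

For positive arguments, $|V_t|\le1$. Multiplying the $\widetilde\varepsilon_t$ by $u>0$ amounts to multiplying $\omega$ by $u^2$. By the Markov property,

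$$\chi(u)=V_1((w,\ldots,w),w),\qquad\text{with }w=\omega u^2/q.$$

Let $\mathcal V=\{z:|\operatorname{Im}z|<\theta\operatorname{Re}z\}$, a convex cone. If $(y,w)\in\mathcal V^{q+1}$ and $e$ is real, then $\Phi_w(y,e)\in\mathcal V^q$. Moreover $\int|y_1^{-1/2}f(ey_1^{-1/2})|\,\mathrm de\le C$, by $\mathcal A(\{0\})$. By induction, each $V_t$ is holomorphic and bounded by $C^n$ on $\mathcal V^{q+1}$.

Hence $\chi$ is holomorphic and bounded by $C^n$ in a fixed sector around the positive half-line. By Lemma A.1 on a geometric mesh, it remains to compute $V_1((w,\ldots,w),w)$ within $2^{-\ell}$ for rational $w>0$, in time polynomial in $n$, $\ell$ and the length of $w$.

*Step 3: Backward interpolation.* Let $J\geq1$ be an integer and $\mathcal K_t=[w,w2^{4Jt}]^q$. If $y\in\mathcal K_t$ and $|e|\le2^J\sqrt{y_1}$, then $\Phi_w(y,e)\in\mathcal K_{t+1}$. Partition each side of $\mathcal K_t$ by a geometric mesh. We approximate $V_t(\cdot,w)$ on each resulting box by tensor interpolation, with the $J$ nodes of Lemma A.1 in each variable. Exact interpolation has error at most $q(2J)^{q-1}C^n2^{-J}$, and errors at the nodes are multiplied by at most $(2J)^q$.

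The value at a node $y$ is obtained from (A9) and the approximation of $V_{t+1}$. Restrict $|e|$ to an interval with rational endpoints, contained in $[2^{-J}\sqrt{y_1},2^J\sqrt{y_1}]$ and reaching within a factor 2 of both ends. This costs $O(2^{-\delta J})$. Use a geometric mesh for each sign of $e$.

On each $I^*$ we have $e^2\in\mathcal V$, so the integrand of (A9) without its exponential factor is holomorphic there. By the bound on $f$,

$$\sum_I|I|\sup_{e\in I^*}|y_1^{-1/2}f(ey_1^{-1/2})|\le C.$$

Apply Lemma A.1 with $J$ nodes on each $I$. Square roots and values of $f$ are computed to polynomially many bits, the effect of rounding the argument of $f$ being controlled by Cauchy's estimate. Round the result within $2^{-J}$.

Let $E_t$ be the uniform error of the approximation of $V_t(\cdot,w)$ on $\mathcal K_t$. The preceding bounds give

$$E_t\le C(2J)^{q+1}\left(E_{t+1}+C^n2^{-\delta J}\right),\qquad E_{n+1}=0.$$

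Thus $E_1\le(CJ)^{(q+1)n}2^{-\delta J}$, which is at most $2^{-\ell}$ when $J$ is a large constant multiple of $n^2+\ell$. There are $O(n(nJ^2)^q)$ nodes in all, and each takes polynomial time. □
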